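\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\def\fa{\forall}
\def\ex{\exists}
\def\lra{\longrightarrow}
\def\imp{\Rightarrow}
\def\Null{\mathit{Null}}
\def\Pred{\mathit{Pred}}
\def\fst{\mathit{fst}}
\def\snd{\mathit{snd}}
\def\HAR{\mathrm{HA}_{\lra}}
\def\HAP{\mathrm{HA}'}
\def\cp#1{\llbracket #1\rrbracket}

\begin{document}
\title{Arithmetic modulo without reducibility candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give short, predicative and purely syntactic proofs that Dowek and
Werner's presentation of arithmetic by rewrite rules is strongly
normalizing and, once quantifiers are relativized to natural numbers,
is a conservative extension of Heyting arithmetic.
\end{abstract}

Deduction modulo \cite{DHK,DW} lets a theory be given by computation
instead of axioms. Dowek and Werner \cite{Arith} showed that
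constructive arithmetic can be given entirely in this way. Their
theory $\HAR$ has no axioms, it is a conservative extension of Heyting
arithmetic when quantifiers are relativized to a predicate $N$, and
its proofs strongly normalize, by an argument that can be made
predicative.

The difficulty comes from a circle. The propositions $N(t)$ and $t=u$
rewrite to propositions that quantify over all classes, and classes
may be defined using $N$ and $=$. Moreover $N$ occurs in its own
unfolding.

The normalization proofs we know of deal with this circle by
constructing a model valued in reducibility candidates, where $N$ is
obtained from a fixpoint theorem, and by applying the general
normalization theorem of \cite{DW}. The shortest such construction is
Dowek's \cite{FA2}; see \cite{TVA} for an algebraic form of the
method. It takes little space once the general theorem is granted, but
it is impredicative. The predicative proof of \cite{Arith} keeps the
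general theorem and the fixpoint, and adds several families of
generated candidates, a notion of Peano pair and an enumeration of the
domain of classes. Conservativity is proved there through three
intermediate theories and the completeness theorem for Heyting-valued
models.

We prove the same results, for the same theory and the same reduction,
without these tools. The idea is to leave $N$ and $=$ folded. For
normalization, we use Tait's method \cite{Tait} as for a simply typed
calculus: a proof of $N(t)$ or of $t=u$ is computable as soon as it is
strongly normalizing. This definition is not circular. It remains to
show that such a proof is also computable for the unfolded
proposition, and this takes one induction with two cases
(Proposition~\ref{key}). In exchange we work with typed proof-terms,
so we use the fact that a reduct of a proof is a proof, which is
needed anyway to deduce cut elimination from normalization. For
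conservativity, we translate derivations directly, reading $N$ as
$\top$ and a class quantifier as a finite conjunction or disjunction.

Several ingredients are borrowed. Taking the strongly normalizing
terms as the computable terms of the type of numbers is usual for the
system T \cite{GLT}. Our clauses for the connectives are adapted from
\cite{DW}. Head expansion and the induction on reduction length and
size are the tools of the syntactic normalization proofs of Joachimski
and Matthes \cite{JM} and of David \cite[Section 3]{DN}. The closest
idea is that of Buchholz's $\Omega$-rule \cite{Buchholz}: a
second-order variable can be instantiated by recursion on an already
normalized proof. It has been applied to parameter-free fragments of
the system F, which have no recursive equation such as that of $N$, by
Altenkirch and Coquand \cite{AC}, Aehlig \cite{Aehlig}, and Akiyoshi
and Terui \cite{AT}. Proposition~\ref{key} is a version of this idea
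that needs no infinitary rule and allows $N$ to occur in its own
unfolding. Finally, restricting classes to the finitely many
definitions used in a derivation is a folklore device for predicative
class theories.

\section{Arithmetic in deduction modulo}

\subsection{The theory $\HAR$}

\begin{definition}[$\HAR$ \cite{Arith}]
There are two sorts, numbers and classes. The symbols $0$, $S$,
$\Pred$, $+$, $\times$, $=$, $\Null$ and $N$ involve numbers only, and
a proposition built from them, with number variables only, is called
{\em class-free}. The predicate $\in$ relates a number to a class. For
each class-free $P$ with free variables among $x,\bar y$ there is a
{\em class symbol} $f_{x,\bar y,P}$, or $f_P$ for short, that maps
numbers $\bar y$ to a class. The theory consists of the rules
$$y=z \lra \fa p~(y\in p\imp z\in p)$$
$$N(n)\lra\fa p~(0\in p\imp\fa y~(N(y)\imp y\in p\imp S(y)\in p)
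\imp n\in p)$$
$$x\in f_P(\bar y)\lra P$$
$$\begin{array}{rcl@{\qquad\qquad}rcl}
\Pred(0)&\lra&0 & \Pred(S(x))&\lra&x\\
\Null(0)&\lra&\top & \Null(S(x))&\lra&\bot\\
0+y&\lra&y & S(x)+y&\lra&S(x+y)\\
0\times y&\lra&0 & S(x)\times y&\lra&x\times y+y
\end{array}$$
\end{definition}

We write $\equiv$ for the congruence generated by these rules and
$\{x\mid P\}$ for $f_P(\bar y)$. The letter $p$ always denotes a class
variable. We count $\top$ and $\bot$ as non-atomic.

The rules are left-linear and do not overlap, and such a combinatory
reduction system is confluent \cite{KOR}. Comparing common reducts, we
get two facts. Congruent non-atomic propositions have the same main
connective or quantifier, and congruent components. A proposition
$t\in p$ is congruent only to the propositions $u\in p$ with
$u\equiv t$.

\subsection{Proof-terms}

A proof-term is a variable $\alpha$, an {\em introduction}
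$$\lambda\alpha~\pi\qquad\langle\pi,\sigma\rangle\qquad i(\pi)\qquad
j(\pi)\qquad I\qquad\lambda x~\pi\qquad\langle t,\pi\rangle$$
or an {\em elimination}
$$(\pi~\sigma)\quad\fst(\pi)\quad\snd(\pi)\quad
\delta(\pi,\alpha\sigma,\beta\rho)\quad\delta_\bot(\pi)\quad(\pi~t)
\quad\delta_\ex(\pi,x\alpha\sigma)$$
where $x$ and $t$ may have either sort. An elimination is written
$e[\pi]$ to display its main premise $\pi$. The judgement
$\Gamma\vdash\pi:A$ is defined by the rules of intuitionistic natural
deduction and the {\em conversion} rule: if $\Gamma\vdash\pi:A$ and
$A\equiv B$ then $\Gamma\vdash\pi:B$. Building conversion into each
rule, as in \cite{Arith}, yields the same judgements. The reduction
$\triangleright$ applies the following rules in any context.
$$\begin{array}{r@{~\triangleright~}l@{\qquad}r@{~\triangleright~}l}
((\lambda\alpha~\pi)~\sigma)&(\sigma/\alpha)\pi &
((\lambda x~\pi)~t)&(t/x)\pi\\
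\fst(\langle\pi,\sigma\rangle)&\pi &
\snd(\langle\pi,\sigma\rangle)&\sigma\\
\delta(i(\pi),\alpha\sigma,\beta\rho)&(\pi/\alpha)\sigma &
\delta(j(\pi),\alpha\sigma,\beta\rho)&(\pi/\beta)\rho
\end{array}$$
$$\delta_\ex(\langle t,\pi\rangle,x\alpha\sigma)\triangleright
(t/x,\pi/\alpha)\sigma$$

Judgements are preserved by weakening, substitution and reduction. The
proofs are those of predicate logic. For reduction, the first fact
above moves a conversion that separates an introduction from an
elimination onto the components.

\subsection{An induction principle for propositions}

\begin{definition}[Constituent]
The propositions $\top$, $\bot$, $t=u$, $N(t)$, $\Null(t)$ and
$t\in p$ are {\em basic} and have no constituents. The constituent of
$t\in f_P(\bar u)$ is $(t/x,\bar u/\bar y)P$. The constituents of
$A\imp B$, $A\wedge B$ and $A\vee B$ are $A$ and $B$. Those of
$\fa x~A$ and $\ex x~A$ are the propositions $(t/x)A$, for all terms
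$t$ of the sort of $x$.
\end{definition}

\begin{proposition}\label{wf}
The relation of being a constituent is well-founded.
\end{proposition}

\begin{proof}
Let the size of a basic proposition be $0$, that of $t\in f_P(\bar u)$
be one more than that of $P$, and that of any other proposition be one
more than the sum of the sizes of its components. Order propositions
lexicographically by number of class quantifiers, then by size.
Instantiating a class quantifier lowers the first number. In the other
cases the first number does not increase, as $P$ is class-free, and
the second decreases. \qed
\end{proof}

From now on, induction and recursion on propositions refer to this
relation.

\section{Conservativity}

Heyting arithmetic, HA, is the intuitionistic theory in the language
$0$, $S$, $+$, $\times$, $=$ whose axioms are the universal closures
of the axioms of equality, of $S(x)=S(y)\imp x=y$ and $\neg(0=S(x))$,
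of the four rules for $+$ and $\times$ read as equations, and of the
instances of the induction scheme. The {\em relativization} $|A|$ of a
proposition of HA is obtained by replacing each $\fa x~B$ by
$\fa x~(N(x)\imp B)$ and each $\ex x~B$ by $\ex x~(N(x)\wedge B)$.

\subsection{From HA to $\HAR$}

This direction is a verification, essentially the one made in
\cite{Arith}.

\begin{proposition}\label{ext}
If a closed proposition $A$ is provable in HA, then $|A|$ is provable
in $\HAR$.
\end{proposition}

\begin{proof}
The proof-term $\lambda p~\lambda\alpha~\alpha$ proves $t=t$, hence
also the equations for $+$ and $\times$. Let $P$ be class-free.
Instantiating $p$ by $\{x\mid P\}$ in the unfolding of $t=u$ gives
$(t/x)P\imp(u/x)P$, and the axioms of equality follow. In particular
$S(x)=S(y)$ implies $\Pred(S(x))=\Pred(S(y))$, that is $x=y$, and
$0=S(x)$ implies $\Null(0)\imp\Null(S(x))$, that is $\top\imp\bot$.
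The same instantiation in the unfolding of $N(n)$ gives relativized
induction for $P$. So the relativized axioms are provable.

Next, $\lambda p~\lambda\alpha~\lambda\beta~\alpha$ proves $N(0)$, and
if $\gamma$ proves $N(x)$ then
$\lambda p~\lambda\alpha~\lambda\beta~
(\beta~x~\gamma~(\gamma~p~\alpha~\beta))$
proves $N(S(x))$. From $N(x)$ and $N(y)$, induction on $x$ gives
$N(x+y)$, and a second induction gives $N(x\times y)$. Thus, for every
term $t$ of HA with variables $\bar x$, the hypotheses $N(\bar x)$
imply $N(t)$.

By induction on derivations, if $\Gamma\vdash B$ is derivable in HA
and has free variables $\bar x$, then $N(\bar x),|\Gamma|\vdash|B|$ is
derivable in $\HAR$. Indeed, the previous paragraph supplies $N(t)$
for the witness $t$ of a quantifier rule, and a variable that
disappears from a sequent without being an eigenvariable is replaced
by $0$. \qed
\end{proof}

\subsection{From $\HAR$ to HA}

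We use the elimination of defined function symbols
\cite[\S 74]{Kleene}. If an intuitionistic theory with equality proves
$\fa x~\ex!y~G(x,y)$, then adding a symbol $g$, its equality axiom and
the axiom $\fa x~G(x,g(x))$ is conservative, and every proposition
becomes provably equivalent to one without $g$. Let $\HAP$ be obtained
by adding $\Pred$ to HA in this way, where $G(x,y)$ is
$(x=0\wedge y=0)\vee x=S(y)$. Then $\HAP$ is conservative over HA, it
proves induction for all its propositions, and it proves $t=u$
whenever $t$ and $u$ are congruent number terms.

\begin{definition}[Translation]
Let $F$ be a finite set of class symbols containing the symbol of
$\{x\mid y=x\}$. To each proposition $A$ of $\HAR$ we associate, by
recursion, a proposition $A^*$ of $\HAP$. The translation commutes
with the connectives and the number quantifiers, and
$$(t=u)^*=(t=u)\qquad \Null(t)^*=(t=0)\qquad N(t)^*=(t\in p)^*=\top$$
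$$(t\in f_P(\bar u))^*=((t/x,\bar u/\bar y)P)^*$$
$$(\fa p~A)^*=\bigwedge_{f\in F}\fa\bar y~((f(\bar y)/p)A)^*\qquad
(\ex p~A)^*=\bigvee_{f\in F}\ex\bar y~((f(\bar y)/p)A)^*$$
where, in the last line, the variables $\bar y$ are fresh.
\end{definition}

By induction, the translation commutes with the substitution of number
terms.

\begin{proposition}\label{star}
If $A\equiv B$ then $\HAP$ proves $A^*\Leftrightarrow B^*$.
\end{proposition}

\begin{proof}
We may assume that $A$ rewrites to $B$ in one step, and we use
induction on $A$. If $A$ is not atomic, the induction hypothesis
applies to its constituents. If $A$ is atomic and the step rewrites a
term, we use the axioms of equality. The rule for $\in$ holds by
definition, and those for $\Null$ become $0=0\Leftrightarrow\top$ and
$S(t)=0\Leftrightarrow\bot$.

The unfolding of $N(t)$ translates to a conjunction of propositions
$$\fa\bar y~(Q(0)\imp\fa z~(\top\imp Q(z)\imp Q(S(z)))\imp Q(t))$$
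Each is provable by induction, so the conjunction is equivalent to
$\top$. The unfolding of $t=u$ translates to a conjunction of
propositions $\fa\bar y~(Q(t)\imp Q(u))$. Each follows from $t=u$, and
one of them is $\fa y~(y=t\imp y=u)$, which implies $t=u$. \qed
\end{proof}

\begin{theorem}[Conservativity]\label{cons}
A closed proposition $A$ of the language of HA is provable in HA if
and only if $|A|$ is provable in $\HAR$.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{ext}. For the other, take a
derivation of $|A|$, and let $F$ consist of the class symbols
occurring in it and the symbol of $\{x\mid y=x\}$. Call {\em $F$-term}
a term $f(\bar u)$ with $f\in F$. We show by induction that, for each
sequent $\Gamma\vdash B$ of the derivation and each substitution
$\theta$ sending its free class variables to $F$-terms,
$(\theta\Gamma)^*\vdash(\theta B)^*$ is derivable in $\HAP$. Class
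variables that are free only in a premise or a witness, and are not
eigenvariables, are sent to an arbitrary $F$-term.

Conversion is handled by Proposition~\ref{star}. The axiom rule and
the rules for connectives and number quantifiers translate to
themselves. For the introduction of $\fa p$ and the elimination of
$\ex p$, we use the induction hypothesis once for each $f\in F$,
sending $p$ to $f(\bar y)$ with $\bar y$ fresh. For the elimination of
$\fa p$ and the introduction of $\ex p$, the witness is sent to an
$F$-term $f(\bar u)$. We select the conjunct or disjunct indexed by
$f$ and instantiate $\bar y$ by $\bar u$.

So $\HAP$ proves $|A|^*$, which is $A$ with its quantifiers guarded by
$\top$. Hence $\HAP$ proves $A$, and so does HA. \qed
\end{proof}

\section{Predicative cut elimination}

A proof-term $\pi$ is {\em strongly normalizing}, or SN, if the
lengths of its reduction sequences have a maximum $\nu(\pi)$. Subterms
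and reducts of an SN proof-term are SN. A proof-term is SN if its
finitely many one-step reducts are. By subterm we always mean a
subterm that is a proof-term.

\subsection{Head reduction}

Every proof-term is uniquely of the form $e_1[\dots e_n[h]\dots]$,
where $n\geq0$ and $h$, its {\em head}, is a variable or an
introduction. If $n>0$ and $e_n[h]$ is a redex, contracting it gives
the {\em head reduct} of the proof-term, and we write this step
$\mapsto$. Otherwise there is no head reduct.

\begin{proposition}[Head expansion]\label{head}
If the immediate subterms of $\pi$ are SN and its head reduct, if any,
is SN, then $\pi$ is SN.
\end{proposition}

\begin{proof}
We use induction on the sum of the values of $\nu$ on the immediate
subterms, and show that $\rho$ is SN whenever
$\pi\triangleright\rho$. For the head step this is assumed. Any other
step takes place strictly inside the head or in a side argument of
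some $e_i$. It lowers the sum. Moreover, $\rho$ has a head reduct
$\rho'$ only if $\pi$ has a head reduct $\pi'$, and then
$\pi'\triangleright^*\rho'$. So the induction hypothesis applies to
$\rho$. \qed
\end{proof}

It follows, by induction on $\nu(\pi)$, that an SN proof-term $\pi$
applied to a fresh variable of any kind is SN. Indeed, a head step
either reduces $\pi$ or produces a renaming of a subterm of $\pi$.

\subsection{Computable proofs}

Fix an infinite context $\Delta$ that declares infinitely many proof
variables for each proposition. A {\em proof of $A$} is a proof-term
$\pi$ such that $\Gamma\vdash\pi:A$ for some finite
$\Gamma\subseteq\Delta$. For an arbitrary context $\Gamma$, a
{\em substitution for $\Gamma$} is a finite substitution $\theta$ of
terms and proof-terms that sends each $\gamma:C$ of $\Gamma$ to a
proof of $\theta C$. If $\Gamma\vdash\pi:A$, then $\theta\pi$ is a
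proof of $\theta A$.

\begin{definition}[Computable proof]\label{comp}
The set $\cp{A}$ of {\em computable} proofs of $A$ is defined by
recursion on $A$. If $A$ is basic, it is the set of all SN proofs of
$A$. If $A$ is $t\in f_P(\bar u)$, it is
$\cp{(t/x,\bar u/\bar y)P}$. Otherwise, it is the set of SN proofs
$\pi$ of $A$ that satisfy the condition corresponding to $A$ below.
$$\begin{array}{l@{\qquad}l}
B\imp C&\mbox{if }\pi\mapsto^*\lambda\alpha~\sigma\mbox{ then }
(\rho/\alpha)\sigma\in\cp{C}\mbox{ for all }\rho\in\cp{B}\\
B\wedge C&\mbox{if }\pi\mapsto^*\langle\sigma,\rho\rangle
\mbox{ then }\sigma\in\cp{B}\mbox{ and }\rho\in\cp{C}\\
B\vee C&\mbox{if }\pi\mapsto^*i(\sigma)\mbox{ then }\sigma\in\cp{B},
\mbox{ and if }\pi\mapsto^*j(\sigma)\mbox{ then }\sigma\in\cp{C}\\
\fa x~B&\mbox{if }\pi\mapsto^*\lambda x~\sigma\mbox{ then }
(t/x)\sigma\in\cp{(t/x)B}\mbox{ for all }t\\
\ex x~B&\mbox{if }\pi\mapsto^*\langle t,\sigma\rangle\mbox{ then }
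\sigma\in\cp{(t/x)B}
\end{array}$$
\end{definition}

In every case the elements of $\cp{A}$ are SN proofs of $A$. These
sets have the usual closure properties.

\begin{proposition}\label{clos}
~
\begin{enumerate}
\item If $A$ and $B$ differ only by congruent number terms, then
$\cp{A}=\cp{B}$.
\item If $\pi\in\cp{A}$ and $\pi\mapsto\pi'$, then $\pi'\in\cp{A}$.
\item Let $\pi$ be a proof of $A$ that is not an introduction and has
SN immediate subterms. If its head reduct, if any, is in $\cp{A}$,
then $\pi\in\cp{A}$. In particular, $\cp{A}$ contains the variables
declared for $A$.
\item Let $e[\pi]$ be a proof of $A$ with SN immediate subterms.
Assume that, whenever $\pi\mapsto^*\sigma$ and $e[\sigma]$ is a redex,
its contractum is in $\cp{A}$. Then $e[\pi]\in\cp{A}$.
\item A proof $\pi$ of $A\imp B$ is in $\cp{A\imp B}$ if and only if
$(\pi~\rho)\in\cp{B}$ for all $\rho\in\cp{A}$. A proof $\pi$ of
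$\fa x~A$ is in $\cp{\fa x~A}$ if and only if $(\pi~t)\in\cp{(t/x)A}$
for all $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By induction on $A$. The two propositions have the same proofs and
the same form, and their corresponding constituents again differ only
by congruent number terms.

(2) The proof $\pi'$ is SN, and $\pi'\mapsto^*\sigma$ implies
$\pi\mapsto^*\sigma$.

(3) The proof $\pi$ is SN by Proposition~\ref{head}, and a head
reduction from $\pi$ to an introduction passes through its head
reduct.

(4) By (3) and induction on $\nu(\pi)$. A head reduct of $e[\pi]$ is
either its contractum or $e[\pi']$ with $\pi\mapsto\pi'$.

(5) From left to right, apply (4). Conversely, taking a variable for
$\rho$ shows that $\pi$ is SN. If $\pi\mapsto^*\lambda\alpha~\sigma$
and $\rho\in\cp{A}$, then $(\pi~\rho)\mapsto^*(\rho/\alpha)\sigma$,
which is in $\cp{B}$ by (2). The argument for $\fa$ is the same. \qed
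\end{proof}

\subsection{Instantiating a class variable}

We come to the only step that is specific to $\HAR$. The unfoldings of
$N(t)$ and of $t=u$ make assumptions of a restricted form on the class
$p$.

\begin{definition}[Clause]
The {\em $p$-clauses} are given by the grammar
$$H::=t\in p~\mid~t\in p\imp H~\mid~N(t)\imp H~\mid~\fa y~H$$
where $y$ is a number variable.
\end{definition}

Such an assumption can only be applied to number terms and to proofs
of propositions $t\in p$ and $N(t)$. For the latter, being computable
just means being SN. This is why the occurrence of $N$ in its own
unfolding does no harm.

\begin{proposition}\label{key}
Let $\Gamma\vdash\pi:A$ with $\pi$ SN. Let $\theta$ be a substitution
for $\Gamma$ such that, for each $\gamma:C$ in $\Gamma$, either
$\theta\gamma$ is a variable, or $C$ is a $p$-clause and
$\theta\gamma\in\cp{\theta C}$. Then $\theta\pi$ is SN. If moreover
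$A$ has the form $t\in p$, then $\theta\pi\in\cp{\theta A}$.
\end{proposition}

\begin{proof}
We use induction on $\nu(\pi)$ and then on the size of $\pi$, for all
$\Gamma$, $A$ and $\theta$. The induction hypothesis is thus available
for the proper subterms of $\pi$ and for its head reduct.
\begin{itemize}
\item Suppose that the head of $\pi$ is a variable $\gamma$ and that
$\theta\gamma$ is not a variable. Then $\gamma$ is declared with a
$p$-clause and $\theta\gamma$ is computable. No elimination applies to
a proof of $u\in p$, as this proposition is congruent to no non-atomic
one. Following the eliminations from $\gamma$ outwards, we therefore
find that $\pi=(\gamma~a_1\dots a_k)$, where each $a_i$ is a number
term instantiating a quantifier of the clause, or proves in $\Gamma$
one of its premises $N(u)$ or $u\in p$. Also $A\equiv H$, where $H$ is
the clause that remains.

By the induction hypothesis, $\theta a_i$ is computable for each
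premise: we use the first conclusion for $N(u)$ and the second for
$u\in p$. By Proposition~\ref{clos}(5), $\theta\pi\in\cp{\theta H}$,
so $\theta\pi$ is SN. If $A$ is $t\in p$, then $H$ is $u\in p$ with
$u\equiv t$, and $\cp{\theta H}=\cp{\theta A}$ by
Proposition~\ref{clos}(1).

\item Otherwise, the head of $\theta\pi$ is of the same kind as that
of $\pi$. So a head reduct of $\theta\pi$ can only be $\theta\pi'$
with $\pi\mapsto\pi'$, and the induction hypothesis applies to
$\Gamma\vdash\pi':A$. The immediate subterms of $\theta\pi$ are SN, by
the induction hypothesis for those of $\pi$; under a binder we extend
$\theta$ by sending the bound variables to fresh variables. Hence
$\theta\pi$ is SN by Proposition~\ref{head}. If $A$ is $t\in p$, then
$\pi$ is not an introduction, so neither is $\theta\pi$, and
$\theta\pi\in\cp{\theta A}$ by Proposition~\ref{clos}(3). \qed
\end{itemize}
\end{proof}

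\begin{proposition}\label{conv}
If $A\equiv B$ then $\cp{A}=\cp{B}$.
\end{proposition}

\begin{proof}
The two propositions have the same proofs. We may assume that $A$
rewrites to $B$ in one step, and we use induction on $A$. If $A$ is
not atomic, the induction hypothesis applies to its constituents. If
$A$ is atomic and the step rewrites a term, we use
Proposition~\ref{clos}(1). The rule for $\in$ holds by definition, and
both sides of the rules for $\Null$ are basic.

In the two remaining cases, $A$ is basic and $B$ has the form
$$\fa p~(H_1\imp\dots\imp H_k\imp t\in p)$$
where the $H_i$ are $p$-clauses. We must show that every SN proof
$\pi$ of $B$ is in $\cp{B}$. Let $\Gamma\vdash\pi:B$ with
$\Gamma\subseteq\Delta$, and choose $p,\alpha_1,\dots,\alpha_k$ fresh
for $\Gamma$ and $\pi$. Then
$$\Gamma,\alpha_1:H_1,\dots,\alpha_k:H_k\vdash
(\pi~p~\alpha_1\dots\alpha_k):t\in p$$
and this proof-term is SN, as observed after Proposition~\ref{head}.
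Given a class term $c$ and proofs $\sigma_i\in\cp{(c/p)H_i}$,
Proposition~\ref{key} applies to the substitution
$(c/p,\sigma_1/\alpha_1,\dots,\sigma_k/\alpha_k)$ and gives
$$(\pi~c~\sigma_1\dots\sigma_k)\in\cp{t\in c}$$
Using Proposition~\ref{clos}(5) $k+1$ times, we get $\pi\in\cp{B}$.
\qed
\end{proof}

\subsection{Normalization}

\begin{theorem}[Normalization]\label{sn}
If $\Gamma\vdash\pi:A$ in $\HAR$, then $\pi$ is strongly normalizing.
Hence $\HAR$ has the cut elimination property.
\end{theorem}

\begin{proof}
We show, by induction on the derivation, that
$\theta\pi\in\cp{\theta A}$ for every substitution $\theta$ for
$\Gamma$ that sends each $\gamma:C$ into $\cp{\theta C}$. The axiom
rule is immediate, and conversion is Proposition~\ref{conv}. In the
other cases the immediate subterms of $\theta\pi$ are SN, by the
induction hypothesis with bound variables sent to fresh variables.
\begin{itemize}
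\item If the last rule is an introduction, then $\theta\pi$ has no
head reduct. So it is SN, and the condition of Definition~\ref{comp}
concerns only its own components. This condition is the induction
hypothesis, with $\theta$ extended by $\rho/\alpha$ for $\imp$ and by
$t/x$ for $\fa$.
\item If the last rule is an elimination, then $\theta\pi=e[\rho]$ and
$\rho$ is computable by the induction hypothesis. We apply
Proposition~\ref{clos}(4). Let $\rho\mapsto^*\sigma$ with $e[\sigma]$
a redex; this cannot happen for $\bot$. For $\imp$, $\wedge$ and
$\fa$, the contractum is computable by Definition~\ref{comp} for
$\rho$, using for $\imp$ the induction hypothesis on the minor
premise. For $\vee$ and $\ex$, the contractum is $\theta'\tau$, where
$\tau$ is a branch of $\pi$ and $\theta'$ extends $\theta$ by the
components of $\sigma$. The proof component of $\sigma$ is computable
because $\rho$ is, and the eigenvariable, if any, is free neither in
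$\Gamma$ nor in $A$. So the induction hypothesis gives
$\theta'\tau\in\cp{\theta A}$.
\end{itemize}
Taking for $\theta$ a renaming of the variables of $\Gamma$ into
$\Delta$, we find that $\pi$ is SN. A normal form of $\pi$ is a cut
free proof of the same sequent. \qed
\end{proof}

\begin{remark}[Predicativity]
The proof never quantifies over sets of proof-terms. Each set $\cp{A}$
is defined from those of the constituents of $A$ by a condition that
quantifies over finite syntactic objects only, and the recursion is
along the order on pairs of natural numbers of Proposition~\ref{wf}.
So the argument is predicative as it stands. For a fixed derivation,
we may even restrict the language to the finitely many class symbols
that it and its conversions mention. The chains of constituents that
the proof visits then have bounded length, so a single arithmetical
formula defines all the sets $\cp{A}$ that it uses.
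\end{remark}

\begin{remark}
Dowek and Werner also consider the variant where the premise $N(y)$ is
dropped from the rule for $N$. Both theorems hold for it. The
assumptions on $p$ are still $p$-clauses, and the unfolding of $N(t)$
still translates to a theorem of $\HAP$. In Proposition~\ref{ext}, we
drop the argument $\gamma$ of $\beta$ in the proof of $N(S(x))$, and
we obtain induction from the class $\{x\mid N(x)\wedge P\}$.
\end{remark}

\begin{remark}[The system T]
In \cite{Arith}, normalization of G\"odel's system T is deduced from
that of the theory with the two rules
$$\varepsilon(\mathit{nat})\lra\fa p~(\varepsilon(p)\imp
(\varepsilon(\mathit{nat})\imp\varepsilon(p)\imp\varepsilon(p))
\imp\varepsilon(p))$$
$$\varepsilon(y\to z)\lra\varepsilon(y)\imp\varepsilon(z)$$
The proof of Theorem~\ref{sn} applies to this theory too. We read
$\varepsilon(\mathit{nat})$ for $N(t)$ and $\varepsilon(p)$ for
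$t\in p$, and we take $\varepsilon(a)\imp\varepsilon(b)$ as the
constituent of $\varepsilon(a\to b)$.
\end{remark}

\end{document}
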